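# Keeping Up with Finitely Many Joneses: Consumption Inertia and Untraded Private Risk under Weak Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household that dislikes losing ground must spend more when its peers are lucky, and it cannot insure against their luck. Jeon (2026) found that the stationary mean field policies of such households cannot be financed in a finite group, and left the finite game open. We solve this game for logarithmic utility with a common discount rate and common Sharpe ratios. Relative concerns must be below one half, and either they or loss aversion must be sufficiently mild. For every group size and peer network there is then exactly one open loop Nash equilibrium. With equal peer weights its benchmark converges to the mean field benchmark at the exact rate $N^{-1/2}$. In the stationary economy, the smallest incentive to deviate from plans that do not observe peers is of exact order $N^{-2/5}$. For general power utility, we turn every equilibrium supplied by Jeon's existence theorem for finitely many types into an explicit approximate Nash equilibrium that can be financed.

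## 1 Introduction

Duesenberry (1949) held that a household measures its spending against its neighbors and against its own past. Jeon (2026) formalizes both comparisons in a mean field game. Utility depends on consumption relative to a geometric peer average, and a fall in relative felicity weighs $L>1$ times as much as a rise. When all risk is common and traded, the mean field equilibria are exact Nash equilibria of finite groups with the same composition.

Much of the risk that neighbors bear is their own, however. A household can see that the business next door is doing well, but it cannot buy shares in it. In a continuum such luck averages out. In a finite group it moves the benchmark, and a fixed relative standard becomes an unbounded liability that cannot be hedged. Proposition C.1 of Jeon (2026) shows that no finite wealth then finances the relative consumption plans of the stationary equilibrium. That paper leaves open whether the finite game has an equilibrium and whether the mean field model approximates it.

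We answer both questions under weak interaction. Theorems 1 to 3 assume logarithmic utility, a common discount rate, common Sharpe ratios, relative concerns $\theta<1/2$, and a small product $\theta(L-1)$.

Theorem 1 gives existence and uniqueness of a Nash equilibrium for every group size, peer network, and distribution of wealth and inherited standards. The equilibrium needs no randomization, and uniqueness holds among all admissible profiles. Theorem 2 shows that with equal peer weights it converges to the mean field equilibrium at the rate $N^{-1/2}$ and no faster.

A mean field equilibrium usually also supplies good strategies for players who do not observe one another. Theorem 3 shows that in the stationary economy the mean field spending plans do not: the gain from deviating stays bounded away from zero. The best plans that ignore peers leave a gain of exact order $N^{-2/5}$.

Theorem 4 allows general power utility and needs no smallness beyond Jeon's hypotheses. It constructs plans that can be financed and leave a gain of order at most $N^{-1/2}$.

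The main difficulty is that the budget multiplier becomes an unknown martingale driven by the shocks of other households. During inaction, spending need not respond to this martingale, so the dual problem lacks the convexity that a fixed point argument requires. Lemma A.4 restores it. Revisions pin down the multiplier, and the household's own risk can force a revision without moving it.

### 1.1 Related Literature

The preferences are those of Choi et al. (2022), and the game is that of Jeon (2026), whose numbering we cite. Its revision by Choi and Jeon (2026) adds a converse to the finite population theorem, again for common traded risk. First order conditions of the kind used here go back to Bank and Riedel (2001).

Without adjustment costs, Lacker and Zariphopoulou (2019) and Lacker and Soret (2020) solve games with private technologies in closed form. Espinosa and Touzi (2015) treat individual trading constraints, and Frei and dos Reis (2011) show that such constraints can destroy existence. Finite games of singular control have been solved explicitly (Guo and Xu 2019) or through submodularity (Dianetti and Ferrari 2020), without a budget to be met in an incomplete market.

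Approximate equilibria built from private information originate with Huang et al. (2006). Campi et al. (2022) obtain the rate $N^{-1/2}$ in a game of singular control, and Bo et al. (2024) and Liang and Zhang (2024) treat habit formation.

Our proofs borrow four ideas. The solution of the logarithmic problem with a random clock is due to Goll and Kallsen (2003) and Kardaras (2010). Exponential weights are the device of Carleman estimates (Fursikov and Imanuvilov 1996). Bounding volatility through Lipschitz dependence on the initial state is familiar from Delarue (2002), and comparing an arbitrary solution with a regular one by relative entropy from Dafermos (1979).

Section 2 states the results, Section 3 interprets them, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Model and Equilibrium

### 2.1 Market, Preferences, and Equilibrium

There are $N\ge2$ households. Information is the augmented filtration of a standard Brownian motion $\mathbf W=(B,W^1,\dots,W^N)$. Household $i$ trades a bank account with rate $r>0$ and technologies driven by $B$ and $W^i$, with Sharpe ratios $\kappa_a\ge0$ and $\kappa_p>0$. Let $P_i$ be the projection on these two coordinates, let $\kappa^i=P_i\kappa^i$ be the vector of Sharpe ratios, and put $\kappa=|\kappa^i|$. A positive plan $c$ is *financeable* if
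$$
dX_t=(rX_t-c_t)\,dt+X_t\,\pi_t\cdot(\kappa^i\,dt+d\mathbf W_t),\qquad X_0=X_i,\tag{1}
$$
has a positive solution for some portfolio $\pi=P_i\pi$. Put $\xi^i_t=\exp(-(r+\kappa^2/2)t-\kappa^i\cdot\mathbf W_t)$. The inequality $\mathbb E\int_0^\infty\xi^i_tc_t\,dt\le X_i$ is necessary for financing. It is sufficient for plans adapted to $(B,W^i)$.

Given weights $m_{ij}\ge0$ with $\sum_jm_{ij}=1$, the benchmark and the relative consumption of household $i$ are
$$
Y^i=\prod_j(c^j)^{m_{ij}},\qquad h^i=c^i(Y^i)^{-\theta_i},\qquad \theta_i\in[0,1).
$$
Jeon's game has *equal weights* $m_{ij}=1/N$. Let $u$ be power or logarithmic utility with curvature $\gamma$, and let $h_{i,0-}>0$ be the inherited standard. Utility is
$$
U_i(h)=\mathbb E\int_{[0,\infty)}e^{-\delta t}\,(dv^+_t-L_i\,dv^-_t),\qquad v=u(h)-u(h_{i,0-}),\quad L_i>1.\tag{2}
$$
Here $v^\pm$ are the Jordan components of $v$, including the initial jump. By integration by parts, (2) is a positive affine transform of Jeon's utility with $L=(1+\delta\beta)/(1-\delta\alpha)$. We call $h$ *admissible* if it is adapted and right continuous and $\mathbb E\int e^{-\delta t}d|v|_t<\infty$.

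**Definition 1.** A *profile* consists of financeable plans whose relative consumptions are admissible. The *gain* of a household is the supremum of the increase in its utility over financeable plans with admissible relative consumption, the other plans being fixed. A profile is an *$\varepsilon$ equilibrium* if every gain is at most $\varepsilon$, and a *Nash equilibrium* if $\varepsilon=0$.

For progressive processes write
$$
\langle x,y\rangle=\delta\,\mathbb E\int_0^\infty e^{-\delta t}x_ty_t\,dt,\qquad \|x\|^2=\langle x,x\rangle,
$$
and put $\Phi(x)=e^x-1-x$. An *index* is a progressive process $z$ that is bounded above and away from zero. Its *adjoint* $\Gamma$ and the volatility $Z$ of the adjoint are given by
$$
\Gamma_t=\delta\,\mathbb E_t\int_t^\infty e^{-\delta(s-t)}z_s\,ds,\qquad d\Gamma_t=\delta(\Gamma_t-z_t)\,dt+Z_t\cdot d\mathbf W_t.\tag{3}
$$
The index *supports* a process of finite variation if $1\le\Gamma\le L$ and the process rises only on $\{\Gamma=1\}$ and falls only on $\{\Gamma=L\}$.

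**Definition 2.** In a *mean field equilibrium*, each of finitely many types chooses an optimal plan $c^*$ adapted to $B$ and its own noise, given a benchmark $Y$ adapted to $B$. The population average of $\mathbb E[\log c^*_t\mid B]$ equals $\log Y_t$. The equilibrium is *bounded* if $\log Y_t-gt-sB_t$ is bounded for some constants $g,s$, all budgets bind, and each type has a constant $\lambda>0$ for which $z^*_t=\lambda e^{\delta t}\xi_tY_t^\theta(h^*_t)^\gamma$ is an index supporting $h^*$.

Theorems 5 and B.4 of Jeon (2026) supply a bounded equilibrium when the population average of $\theta(1+1/\gamma)$ is below one and two conditions keep the individual problems well posed. For logarithmic utility and $\kappa_p>0$, it suffices that all relative concerns be below $1/2$.

### 2.2 Existence and Uniqueness

In Sections 2.2 to 2.4 utility is logarithmic and $(\delta,\kappa_a,\kappa_p)$ are common to all households. Put $\theta=\max_i\theta_i$ and $\Lambda=\max_iL_i$.

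**Theorem 1.** *Fix $\bar\theta<1/2$ and $\bar L>1$. There are positive constants $\varepsilon_*$ and $C$, depending only on $(r,\delta,\kappa_a,\kappa_p,\bar\theta,\bar L)$, with the following property. If*
$$
\theta\le\bar\theta,\qquad \Lambda\le\bar L,\qquad \theta(\Lambda-1)\le\varepsilon_*,\tag{4}
$$
*then for every $N$, all weights, and all positive wealth levels and inherited standards:*

1. *There is exactly one Nash equilibrium $(c^1,\dots,c^N)$.*
2. *Each $h^i$ is supported by an index $z^i$ with $|\log z^i|\le C$, and the plan is financed by*
$$
c^i=\delta X^i\,\frac{z^i}{\Gamma^i},\qquad \pi^i=\kappa^i+\frac{P_iZ^i}{\Gamma^i},\qquad |\pi^i|\le2\kappa.\tag{5}
$$
3. *Every $\varepsilon$ equilibrium $\tilde c$ satisfies $\max_i\langle1,\Phi(\log(\tilde c^i/c^i))\rangle\le C\varepsilon$.*

Condition (4) admits any loss aversion if relative concerns are weak. It admits any relative concern below one half if loss aversion is mild.

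The proof first confines the indices to a compact interval and solves the truncated game by contraction. That solution is Lipschitz in the initial data, which bounds its volatilities. The bound shows that the truncation is never active.

### 2.3 Large Populations

**Theorem 2.** *Fix finitely many types satisfying (4), their population shares, and a bounded mean field equilibrium. Consider games with equal weights and these shares. Let $Y^N$ be the Nash benchmark, and let $c^{*i}$ be the mean field plan of household $i$, driven by $(B,W^i)$. There is $C$ such that for all large $N$,*
$$
\max_i\|\log(c^i/c^{*i})\|\le CN^{-1/2},\qquad C^{-1}N^{-1/2}\le\|\log(Y^N/Y)\|\le CN^{-1/2}.
$$

By Theorem 1, every sequence of $\varepsilon_N$ equilibria with $\varepsilon_N\to0$ has the same limit.

### 2.4 Plans That Do Not Observe Peers

The *stationary economy* has equal weights, identical preferences, $h_{i,0-}=1$, and no common noise. Initial wealth is drawn independently from the law in Theorem 4 of Jeon (2026). In its mean field equilibrium $Y_t=e^{g^*t}$ with $g^*=r+\kappa^2/2-\delta$, the process $\log z^*$ is a stationary reflected Brownian motion with drift, and $\log h^*$ is its net regulator.

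Here the expectation in the admissibility condition includes the draws of wealth, and gains are averaged over them. A profile is *decentralized* if each $c^i$ depends only on $X_i$ and $W^i$. Deviations remain unrestricted.

**Theorem 3.** *In the stationary economy let $\theta>0$ and assume (4). Let $\varepsilon_N$ be the infimum of the numbers $\varepsilon$ for which a decentralized $\varepsilon$ equilibrium exists. There is $C$ such that for all large $N$,*
$$
C^{-1}N^{-2/5}\le\varepsilon_N\le CN^{-2/5}.
$$
*In the profile $(c^{*1},\dots,c^{*N})$ of mean field spending plans, the gain is at least $C^{-1}$.*

### 2.5 General Risk Aversion

Now all preference parameters and Sharpe ratios may depend on the type. Fix a bounded mean field equilibrium, with plans $c^{*i}$ and wealth $X^{*i}$. Let $\Theta$ be the average relative concern, and put
$$
e_t=\frac1N\sum_j\log c^{*j}_t-\log Y_t,\qquad \tau=\inf\{t:|e_t|>\epsilon_0\}.
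$$
For $t<\tau$ define
$$
\phi_t=\frac{e_t+N^{-1}\sum_ja^j_t}{1-\Theta},\qquad \dot a^i_t=\frac{c^{*i}_t}{X^{*i}_t}\big(1-e^{\theta_i\phi_t}\big),\qquad a^i_0=0.\tag{6}
$$
From $\tau$ on, set $\phi=0$ and keep each $a^i$ constant.

**Theorem 4.** *Let $\epsilon_0>0$ be small enough. There is $C$ such that in every sufficiently large game with equal weights and the given population shares, the plans $\tilde c^i=c^{*i}\exp(a^i+\theta_i\phi)$ form a $CN^{-1/2}$ equilibrium.*

## 3 Economic Implications

### 3.1 Saving against the Luck of Others

In the equilibrium of Theorem 1 put $\zeta^i=(Z^i-P_iZ^i)/\Gamma^i$. This is the exposure of the marginal value of wealth to the shocks of peers, and the proof shows that $|\zeta^i|\le1$. By (A.5),
$$
\log c^i_t=\text{const}+\log z^i_t+\Big(r+\frac{\kappa^2}2-\delta\Big)t+\frac12\int_0^t|\zeta^i_s|^2ds+\int_0^t(\kappa^i-\zeta^i_s)\cdot d\mathbf W_s .
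$$
The first integral is precautionary saving against the success of others. It is absent from the mean field model. Under (4), long run consumption growth in a finite group is therefore at least the mean field rate.

### 3.2 Why Households Watch Their Peers

In the stationary economy the realized benchmark is close to the mean field benchmark in level but not in variation. Households revise at different instants, so one household's increase never cancels another's cut. A household that does not observe the group experiences each of these movements as a change in its own standard.

Spreading each revision over a period of length $\Delta$ makes revisions overlap. The delay costs an amount of order $\Delta$, and the remaining variation of the benchmark costs an amount of order $\Delta^{-1/4}N^{-1/2}$. The two balance at $\Delta=N^{-2/5}$, and Theorem 3 shows that no decentralized arrangement achieves a better order.

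## 4 Discussion

### 4.1 Scope of the Results

*Interaction.* The threshold $\varepsilon_*$ is independent of the group and of the initial data, but we have not computed it. We do not claim that it covers a particular calibration.

*Utility.* Theorems 1 to 3 use logarithmic utility and a common discount rate to measure the errors of all households in one norm. For other curvatures we prove only the approximate equilibrium of Theorem 4.

*Equilibrium notion.* Equilibria are open loop, and asset returns are exogenous.

### 4.2 Open Problems

Exact equilibria for $\gamma\ne1$, or beyond (4), remain open. So does the best decentralized rate in the presence of common risk.

## Appendix A. Individual Optimization

Utility is logarithmic until Appendix C.2. Constants $c,C>0$ may change between lines and never depend on $N$. The spaces $L^p$ consist of progressive processes under the measure $\delta e^{-\delta t}dt\otimes\mathbb P$, and $x_+=\max(x,0)$.

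Put $\ell^i=\log c^i$, $p_i=1-\theta_im_{ii}\ge1/2$, and $\eta^i=p_i^{-1}\log(h^i/h_{i,0-})$. Then
$$
\eta^i=\ell^i-f^i,\qquad f^i=k_i+\sum_jG_{ij}\ell^j,\tag{A.1}
$$
where $k_i=p_i^{-1}\log h_{i,0-}$, $G_{ii}=0$, and $G_{ij}=\theta_im_{ij}/p_i$ for $j\neq i$. The rows of $G$ sum to at most $\theta$, and $f^i$ does not depend on the household's own plan. We now drop $i$.

Let $\mathcal A$ be the set of adapted right continuous $\eta$ with $\eta_{0-}=0$ and $\mathbb E\int e^{-\delta t}d|\eta|<\infty$. Utility is $p$ times the concave functional $\mathcal U(\eta)=\langle1,\eta^+-L\eta^-\rangle$. For bounded $z$, Fubini's theorem and optional projection give
$$
\mathcal S(z,\eta):=\langle z,\eta\rangle-\mathcal U(\eta)=\mathbb E\int_{[0,\infty)}e^{-\delta t}\big((\Gamma-1)\,d\eta^++(L-\Gamma)\,d\eta^-\big).\tag{A.2}
$$
Let $\mathcal Z$ be the set of indices with $1\le\Gamma\le L$. For $z\in\mathcal Z$ we have $\mathcal S(z,\eta)\ge0$, with equality exactly when $z$ supports $\eta$. If $\Gamma$ leaves $[1,L]$, processes with a single jump give $\inf_\eta\mathcal S(z,\eta)=-\infty$.

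With $I(a|b)=a\log(a/b)-a+b$, Young's inequality reads
$$
(a-b)x\le I(a|b)+b\,\Phi(x).\tag{A.3}
$$
For a nonnegative process $\nu$ put
$$
[\nu]=\sup_t\Big\|\mathbb E_t\int_t^\infty e^{-\delta(s-t)}\nu_s\,ds\Big\|_\infty .
$$
By continuity the same bound holds at stopping times. Itô's formula for $e^{-\delta t}(L-\Gamma)^2$ gives
$$
[|Z|^2]\le3L(L-1),\qquad z\in\mathcal Z.\tag{A.4}
$$
By the energy inequalities (Dellacherie and Meyer 1982, Chapter VI), the $L^p(\mathbb P)$ norm of $\int_0^t|Z|^2ds$ is at most $C_p(1+t)$. This justifies the expectations taken below.

### A.1 Plans Generated by an Index

For $z\in\mathcal Z$ put $\rho=z/\Gamma$, $\sigma=PZ/\Gamma$, and $\zeta=(Z-PZ)/\Gamma$. Solve (1) with $\pi=\kappa^i+\sigma$ and $c=\delta\rho X$, and write $\ell[z]=\log c$. By Itô's formula, $M=\Gamma/(\delta X)$ satisfies
$$
\ell[z]=\log z-\log M,\qquad \frac{dM}{M}=(\delta-r)\,dt+(\zeta-\kappa^i)\cdot d\mathbf W.\tag{A.5}
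$$
In particular $\|\log(M/M_0)\|\le C$. Call $\ell\in L^1$ financeable if $e^\ell$ is, and put $\mathcal D(z,\ell)=\langle z,\ell[z]-\ell\rangle$.

**Lemma A.1.** *For $z,\tilde z\in\mathcal Z$ and financeable $\ell$,*
$$
\mathcal D(z,\ell)\ge\langle z,\Phi(\ell-\ell[z])\rangle,\qquad 
\mathcal D(\tilde z,\ell[z])=\Big\langle\tilde\Gamma,\ I(\tilde\rho|\rho)+\frac{|\tilde\sigma-\sigma|^2}{2\delta}\Big\rangle.\tag{A.6}
$$

*Proof.* If $X'$ finances $e^\ell$, then $e^{-\delta t}M_tX'_t+\int_0^te^{-\delta s}M_se^{\ell_s}ds$ is a nonnegative local martingale, because $P\zeta=0$. Hence $\langle z,e^{\ell-\ell[z]}\rangle\le\Gamma_0=\langle z,1\rangle$, which is the inequality.

The process $x=\log(\tilde X/X)$ starts at zero. It has volatility $\tilde\sigma-\sigma$ and drift $(|\sigma|^2-|\tilde\sigma|^2)/2-\delta(\tilde\rho-\rho)$. Itô's formula for $e^{-\delta t}\tilde\Gamma x$ gives
$$
\langle\tilde z,x\rangle=\langle\tilde\Gamma,\ |\tilde\sigma-\sigma|^2/(2\delta)-\tilde\rho+\rho\rangle .
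$$
Adding $\langle\tilde z,\log(\tilde\rho/\rho)\rangle$ proves the identity. ∎

### A.2 Duality

For financeable $\ell$, for $\eta\in\mathcal A$, and with $f=\ell-\eta$, define
$$
\mathcal G(z;\ell,\eta)=\mathcal D(z,\ell)+\mathcal S(z,\eta)=\langle z,\ell[z]-f\rangle-\mathcal U(\eta).\tag{A.7}
$$
For $f\in L^1$ let $V(f)=\sup\{\mathcal U(\eta'):\eta'\in\mathcal A,\ \eta'+f\text{ financeable}\}$.

We use two standard facts. First, a plan is financeable exactly when its cost under every local martingale deflator is at most initial wealth (Chau et al. 2017). Financeable log plans therefore form a convex set that is closed under almost everywhere limits and under decreases.

Second, a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere (Komlós 1967). Apply this to the Jordan components of a sequence in $\mathcal A$ with bounded discounted variation. The means converge to some $\eta\in\mathcal A$, and Fatou's lemma bounds $\langle1,\eta^\pm\rangle$.

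**Lemma A.2.** *We have $V(f)-\mathcal U(\eta)=\inf_{z\in\mathcal Z}\mathcal G(z;\ell,\eta)$.*

*Proof.* The function $V$ is concave and nonincreasing, and $V(f)\le\langle1,\ell[1]-f\rangle$. We show that it is upper semicontinuous on $L^1$.

Let $f^n\to f$, and let $\eta^n$ be feasible for $f^n$ with utilities converging to a finite limit. Since $\mathcal U(\eta^n)=\langle1,\eta^n\rangle-(L-1)\langle1,\eta^{n-}\rangle$ and $\langle1,\eta^n\rangle$ is bounded above, the discounted variations are bounded. Pass to Cesàro means and to a subsequence along which both $\eta^n$ and $f^n$ converge almost everywhere. The limit is feasible for $f$. The positive parts of $\eta^n$ are uniformly integrable because $\langle1,\exp(\eta^n+f^n-\ell[1])\rangle\le1$. Fatou's lemma shows that no utility is lost in the limit.

The Fenchel–Moreau theorem now gives
$$
V(f)=\inf_{z\in L^\infty}\Big\{\sup_{\ell'\text{ financeable}}\langle z,\ell'-f\rangle-\inf_{\eta'\in\mathcal A}\mathcal S(z,\eta')\Big\}.
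$$
The expression in braces is infinite unless $z\ge0$ and $1\le\Gamma\le L$. By convexity, mixing $z$ with the constant one restricts the infimum to $\mathcal Z$. There the expression equals $\langle z,\ell[z]-f\rangle$ by Lemma A.1. ∎

### A.3 Truncated Responses

Fix $R>\log L$ and let $\mathcal Z_R=\{z\in\mathcal Z:|\log z|\le R\}$. This set is closed, bounded, and convex in $L^2$. Since $\Phi(x)+\Phi(-x)\ge x^2$, Lemma A.1 gives, on $\mathcal Z_R$,
$$
e^{-R}\|\ell[\tilde z]-\ell[z]\|^2\le\mathcal D(z,\ell[\tilde z])+\mathcal D(\tilde z,\ell[z])=\langle\tilde z-z,\ell[\tilde z]-\ell[z]\rangle.\tag{A.8}
$$
Thus $z\mapsto\ell[z]$ is monotone and Lipschitz with constant $e^R$. By the theorem of Hartman and Stampacchia (1966) for such maps on bounded closed convex sets, every $f\in L^2$ has a *response* $z\in\mathcal Z_R$, meaning that
$$
\langle\tilde z-z,\ell[z]-f\rangle\ge0\qquad\text{for all }\tilde z\in\mathcal Z_R.\tag{A.9}
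$$
Let $\operatorname{clip}$ be the projection on $[-R,R]$.

**Lemma A.3.** *An index $z\in\mathcal Z_R$ is a response to $f$ if and only if it supports some $\eta\in\mathcal A$ with*
$$
\log z=\operatorname{clip}(\log M+f+\eta)\quad\text{almost everywhere.}\tag{A.10}
$$

*Proof.* Put $\psi=\ell[z]-f$ and $\mathcal B=\{z':|\log z'|\le R\}$. By (A.5), condition (A.10) says that $z$ minimizes $\langle z',\psi-\eta\rangle$ over $\mathcal B$. Together with (A.2) it implies (A.9).

Conversely, assume (A.9). The set $\mathcal B$ is weak* compact, so the minimax theorem of Fan (1953) gives
$$
\langle z,\psi\rangle=\min_{z'\in\mathcal B}\sup_{\eta\in\mathcal A}\{\mathcal U(\eta)+\langle z',\psi-\eta\rangle\}=\sup_{\eta\in\mathcal A}\Big\{\mathcal U(\eta)+\min_{z'\in\mathcal B}\langle z',\psi-\eta\rangle\Big\}.
$$
With $m=(1+L)/2$, the last objective equals
$$
\langle m,\psi\rangle-\tfrac{L-1}2\langle1,\eta^++\eta^-\rangle+\min_{z'\in\mathcal B}\langle z'-m,\psi-\eta\rangle .
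$$
The final term is the integral of a nonpositive concave function of $\eta$. Komlós's theorem and Fatou's lemma therefore give a maximizer $\eta$. Since $\mathcal U(\eta)\le\langle z,\eta\rangle$, the equality of values forces $\mathcal S(z,\eta)=0$ and shows that $z$ attains the minimum over $\mathcal B$. ∎

### A.4 Control of the Multiplier

By (A.6), $\mathcal D$ controls consumption ratios and portfolios. It does not directly control the adjoint, and the next lemma closes this gap.

Put $\mu_0=\delta-r-\kappa^2/2$ and $A=2\kappa+|\mu_0|+1$. Let $z\in\mathcal Z_R$ support $\eta\in\mathcal A$, and let
$$
dx=d\eta+\mu\,dt+n\cdot d\mathbf W .
$$
Call $(t,\omega)$ *regular* if
$$
|x|\le2R,\qquad |\mu|,|n|,|\sigma|\le A,\qquad |Pn|^2-|n-Pn|^2\ge\kappa_p^2/2 .
$$
Let $\nu=1+|\mu|+|n|^2$ at points that are not regular, and $\nu=0$ elsewhere.

**Lemma A.4.** *Let $R\le R_0$ and $L\le\bar L$. There are $K_0$ and $C_1$, depending only on $R_0$, $\bar L$, $\delta$, and the market, with the following property. If $K\ge K_0$ and $[\nu]$ is below a positive threshold that depends in addition on $K$ and $R$, then for every $\tilde z\in\mathcal Z$,*
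$$
\|\tilde\Gamma-\Gamma\|^2\le \frac{C_1e^{6KR}}{K^2}\,\mathcal D(\tilde z,\ell[z]),\qquad 
\langle1,I(\tilde z|z)\rangle\le C_0\,\mathcal D(\tilde z,\ell[z]),\tag{A.11}
$$
*where $C_0=\frac32+C_1e^{6KR}K^{-2}$.*

*Proof.* Let $\Delta$ denote differences, put $g=\tilde\Gamma-\Gamma$, and write $\mathcal D=\mathcal D(\tilde z,\ell[z])=\langle1,D\rangle$ with the integrand $D$ of (A.6). We have $\Delta z=\rho g+\tilde\Gamma\Delta\rho$ and $P\Delta Z=\sigma g+\tilde\Gamma\Delta\sigma$. Since $|g|\le\bar L$, (A.3) gives
$$
|g\,\Delta z|\le C(g^2+D).\tag{A.12}
$$

Choose a smooth nondecreasing function $w$ with values in $[e^{-3KR},e^{3KR}]$ and compactly supported derivative, such that $w(x)=e^{Kx}$ on $[-2R,2R]$. Apply Itô's formula to $e^{-\delta t}g_+^2w(x)$. When $\eta$ falls we have $\Gamma=L$ and hence $g_+=0$. The contribution of $d\eta$, including jumps, is therefore nonnegative. The process is bounded, nonnegative, and tends to zero, so $\langle\mathbf 1_{g>0},J\rangle\le0$, where
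$$
J=w|\Delta Z|^2+2gw'\,n\cdot\Delta Z+g^2\big(\tfrac12w''|n|^2+w'\mu+\delta w\big)-2\delta wg\,\Delta z .
$$

At regular points,
$$
\begin{aligned}
J/w&=|\Delta Z+Kgn|^2-\tfrac12K^2g^2|n|^2+(K\mu+\delta)g^2-2\delta g\,\Delta z\\
&\ge\tfrac14\kappa_p^2K^2g^2-2KA|g|\,|P\Delta Z|-KAg^2-2\delta|g\,\Delta z|\\
&\ge\tfrac18\kappa_p^2K^2g^2-CD
\end{aligned}
$$
for $K\ge K_0$. The first inequality keeps only the projection of $\Delta Z+Kgn$ on the traded coordinates. At other points, completing the square in $\Delta Z$ gives the same final bound less $C(K,R)\nu g^2$. The weight $w(-x)$ treats $\{g<0\}$ in the same way. Hence
$$
K^2\|g\|^2\le Ce^{6KR}\mathcal D+C(K,R)\langle\nu,g^2\rangle.\tag{A.13}
$$

Conditioning at the first time $g^2$ exceeds a level, and integrating over levels, gives the first inequality in
$$
\mathbb E\int_k^{k+1}\nu g^2dt\le e^\delta[\nu]\,\mathbb E\sup_{[k,k+1]}g^2\le C[\nu]\,\mathbb E\int_k^{k+2}(g^2+|g\,\Delta z|)\,dt .
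$$
The second follows from Itô's formula for $g^2$ and the Burkholder–Davis–Gundy inequality, with the terminal time averaged over $[k+1,k+2]$. Summing over $k$ with weights $e^{-\delta k}$ and using (A.12) gives $\langle\nu,g^2\rangle\le C[\nu](\|g\|^2+\mathcal D)$. For small $[\nu]$, (A.13) yields the first bound in (A.11).

Finally put $z'=\tilde\Gamma\rho$. Then $I(\tilde z|z')\le D$ and $|\log(z'/z)|\le|g|$. By (A.3) with $x=2\log(z'/z)$,
$$
I(\tilde z|z)=I(\tilde z|z')+I(z'|z)+(\tilde z-z')\log(z'/z)\le\tfrac32D+Cg^2 .
$$
Enlarging $C_1$ proves the second bound. ∎

### A.5 The Reflected Index

We use the following facts from Jeon (2026, Lemmas 1 and B.1, Theorem 1, and the proof of Theorem B.3), with the index divided by $1-\delta\alpha$.

Against a deterministic exponential benchmark, $\log z$ is a Brownian motion with drift, reflected in a band whose endpoints satisfy $z_-<1<L<z_+$. The logarithmic width of the band increases with $L$. The index supports its net regulator, and $\Gamma=F(z)$, where $F$ is $C^2$ and increases strictly from $1$ to $L$. At both endpoints $F'=0$ and $F''\ne0$. Moreover $\zeta=0$ and $|\sigma|\le\kappa$.

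## Appendix B. Proofs of the Main Equilibrium Results

### B.1 Proof of Theorem 1

We may take $\bar\theta\ge1/4$. By (4), either $\theta\le\sqrt{\varepsilon_*}$ (Case I) or $\Lambda-1\le\sqrt{\varepsilon_*}$ (Case II).

Given $z^j\in\mathcal Z^j_R$ for $j\ne i$, let $z$ be a response of household $i$ to $f=k_i+\sum_jG_{ij}\ell_j[z^j]$. With $\eta$ from Lemma A.3, put
$$
x=\eta+\Xi,\qquad \Xi=k_i+\log M-\sum_jG_{ij}\log M^j,\qquad \varphi=\sum_jG_{ij}\log z^j .
$$
Then
$$
\log z=\operatorname{clip}(x+\varphi),\qquad|\varphi|\le\theta R.\tag{B.1}
$$
Let $Q=|\zeta|^2+\sum_jG_{ij}|\zeta^j|^2$ and $n_0=-\kappa^i+\sum_jG_{ij}\kappa^j$. By (A.5), the drift $\mu$ and the volatility $n$ of $\Xi$ satisfy $|\mu|\le|\mu_0|+Q$ and $|n-n_0|^2\le2Q$. Also $|n_0|\le2\kappa$, $|Pn_0|\ge\kappa_p$, and $|n_0-Pn_0|\le\kappa_p/2$. The process $\nu$ of Lemma A.4 therefore obeys
$$
\nu\le C\big(Q+(|\sigma|-\kappa)_+^2+\mathbf 1_{|x|>2R}\big).\tag{B.2}
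$$

Let $A'$ bound $|\mu|$ and $|n|^2$ whenever $Q\le2$. We choose $a$, $R$, and $K$ so that
$$
\delta(1-e^{-a})>(\Lambda-1)A'\frac{1+2a}{a^2},\qquad 2\theta R+\log\Lambda+3a\le R,\qquad q:=\theta C_0e^{2R}\le2\bar\theta.\tag{B.3}
$$

- In Case I, take $a$ large enough for the first inequality with $\Lambda=\bar L$. Take $R\ge2\log\bar L+6a$ so large that the bands of Appendix A.5 for a constant benchmark lie in $\{|\log z|\le R-1\}$. Put $R_0=R$ and $K=K_0$.
- In Case II, put $R_0=1$, $R=1/K$, and $a=(1-2\bar\theta)R/4$. Take $K$ so large that $C_0e^{2R}\le2$, and large enough for Step 3.

In both cases (B.3) holds once $\varepsilon_*$ is small.

*Step 1: Lemma A.4 applies to every response.* We show that $[\nu]\to0$ uniformly as $\varepsilon_*\to0$.

In Case I, condition on the history up to a fixed date and restart time there. By Lemma A.3, the continuation of $z$ is a response to the continuation of $f$ plus a constant. Let $z^0$ be the reflected index for a constant benchmark, started so that $\Gamma^0_0=\Gamma_0$. It is a response to a constant.

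Add the two inequalities (A.9). Constants drop out because $\langle z-z^0,1\rangle=0$, and by (A.5) the process $f$ is within $C\theta$ of a constant in $L^2$. Thus (A.8) gives $\mathcal D(z,\ell[z^0])\le C\theta$.

All points are regular for $z^0$ with $x=\log z^0$, so Lemma A.4 gives $\|z-z^0\|^2\le C\theta$. For any two indices, Itô's formula for $e^{-\delta t}g^2$ with $g=\Delta\Gamma$ gives
$$
g_0^2+\|g\|^2+\delta^{-1}\|\Delta Z\|^2=2\langle g,\Delta z\rangle.\tag{B.4}
$$
Hence $\|\zeta\|^2\le C\theta$, while $\|\sigma-\sigma^0\|^2\le C\theta$ by (A.6). If $|x|>2R$, then $|\log z|=R$ and $|z-z^0|\ge c$. With (A.4) and (B.2), these bounds give $[\nu]\le C\theta$.

In Case II, (A.4) handles the first two terms of (B.2). Let $\chi$ be smooth and nondecreasing, zero below $3R/2$ and one above $2R$. Where $\chi(x)>0$ we have $z=e^R$. In Itô's formula for $e^{-\delta t}(L-\Gamma)\chi(x)$ the contribution of $d\eta$ is nonnegative. Therefore
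$$
\delta(e^R-L)\,[\chi(x)]\le C(R)\Big((L-1)\big[|\mu|+|n|^2\big]+\big[|Z|\,|n|\big]\Big)\le C(R)\sqrt{\Lambda-1}.
$$
The process $e^{-\delta t}(\Gamma-1)\chi(-x)$ bounds $[\chi(-x)]$ in the same way.

*Step 2: the truncated game.* Consider responses $z,\tilde z$ to two benchmarks $f,\tilde f$ of the above form. Apply (A.11) in both directions, and then (A.8) and (A.9):
$$
e^{-R}\|\Delta z\|^2\le\langle1,I(\tilde z|z)+I(z|\tilde z)\rangle\le C_0\langle\Delta z,\Delta f\rangle.\tag{B.5}
$$
Responses are thus unique. By (A.8), the response map is a contraction of $\prod_i\mathcal Z^i_R$ in the norm $\max_i\|z^i\|$, with factor $q<1$. Let $(z^i)$ be its fixed point, with associated processes $(\eta^i)$.

*Step 3: volatilities are bounded.* Initial wealth shifts $\ell[z]$ by a constant. The fixed point therefore depends on the initial data only through the numbers $s^i=\log X_i-\sum_jG_{ij}\log X_j-k_i$. Write $\Gamma^i_0=F^i(s)$. By Lemma A.3, the continuation from a date $t$ is again a fixed point. Uniqueness gives
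$$
\Gamma^i_t=F^i(s_t),\qquad s^i_t=\log X^i_t-\sum_jG_{ij}\log X^j_t-k_i-\eta^i_t .
$$

Compare two initial vectors and let $m=\max_j|\Delta s^j|$. Since $\langle\Delta z^i,1\rangle=\Delta F^i$, (B.5) gives
$$
(C_0e^R)^{-1}\|\Delta z^i\|^2\le-\Delta F^i\Delta s^i+\theta e^R\|\Delta z^i\|\max_j\|\Delta z^j\| .
$$
Hence $\max_j\|\Delta z^j\|\le C_0e^Rm/(1-q)$. In Case I it follows that
$$
|\Delta F^i|\le C|\Delta s^i|+C\theta m,\qquad \Delta F^i\Delta s^i\le C\theta m^2.\tag{B.6}
$$
In Case II, (B.4), (A.11), and (A.8) give
$$
|\Delta F^i|\le CK^{-1/2}m,\tag{B.7}
$$
with $C$ independent of $K$.

These inequalities place the increments of the semimartingale $S=(\Gamma^i,s^i)_i$ in a closed cone. Let $\Sigma$ be its volatility matrix. As $h\downarrow0$,
$$
h^{-1/2}\big(S_{t+h}-S_t-\Sigma_t(\mathbf W_{t+h}-\mathbf W_t)\big)\to0
$$
locally in $dt\otimes\mathbb P$ measure. Indeed, the finite variation part is differentiable almost everywhere, and translations of $\Sigma$ are continuous in $L^2$. The normalized Brownian increment is standard Gaussian and independent of $\Sigma_t$. Hence, almost everywhere, $\Sigma_tv$ lies in the cone for every vector $v$.

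We may therefore replace $\Delta F^i$ by $Z^i\cdot v$ and $\Delta s^j$ by $(\pi^j-\sum_kG_{jk}\pi^k)\cdot v$ in (B.6) or (B.7). Let $\Pi=\max_j|\pi^j|$.

In Case I, the first inequality gives $|Z^i|\le C\Pi$, and with $v=\zeta^i$ it gives $|\zeta^i|\le C\theta\Pi$. For a household with $|\pi^i|=\Pi$, the second inequality with $v=\pi^i$ gives $Z^i\cdot\pi^i\le C\theta\Pi^2$. Consequently
$$
\Pi^2=\kappa^i\cdot\pi^i+Z^i\cdot\pi^i/\Gamma^i\le\kappa\Pi+C\theta\Pi^2 .
$$
In Case II, $|Z^i|\le CK^{-1/2}\Pi$. For $\theta$ small in Case I and $K$ large in Case II, we conclude that
$$
|\pi^i|\le2\kappa,\qquad|\zeta^i|\le1\qquad\text{for all }i.
$$

*Step 4: the truncation is inactive.* Now $|\mu|\le A'$ and $|n|^2\le A'$. Suppose that $x_t>\theta R+\log L+3a$ with positive probability at some date $t$, and work on this event. Let $\tau>t$ be the first time at which $\eta<\eta_t-a$ or $|\Xi-\Xi_t|=a$. Put $T=\mathbb E_t\int_t^\tau e^{-\delta(s-t)}ds>0$.

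By (B.1), $z\ge Le^a$ before $\tau$. If $\tau$ is finite, then either $\Gamma_\tau=L$ or $|\Xi_\tau-\Xi_t|=a$. Itô's formula for the discounted square of $\Xi-\Xi_t$ gives
$$
a^2\,\mathbb E_t\big[e^{-\delta(\tau-t)};|\Xi_\tau-\Xi_t|=a\big]\le(1+2a)A'T .
$$
By (3) and (B.3),
$$
0\le L-\Gamma_t\le\Big(-\delta(e^a-1)+(L-1)A'\frac{1+2a}{a^2}\Big)T<0,
$$
a contradiction. The same argument with $\Gamma-1$ shows that $x\ge-\theta R-3a$. Thus $|x+\varphi|\le R$.

Equation (A.10) now says that $\ell^i=\ell_i[z^i]$ and $\eta^i$ satisfy (A.1) almost everywhere. Take the right continuous version $\ell=(\mathrm{Id}-G)^{-1}(\eta+k)$. This is a profile with $\mathcal G(z^i;\ell^i,\eta^i)=0$ for every $i$, so it is a Nash equilibrium by Lemma A.2. It has the properties in part 2.

*Step 5: uniqueness and stability.* Let $\tilde\ell^i$ be financeable, $\tilde\eta^i\in\mathcal A$, and $\tilde z^i\in\mathcal Z^i$. Put
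$$
\tilde f^i=\tilde\ell^i-\tilde\eta^i,\qquad b^i=\tilde f^i-k_i-\sum_jG_{ij}\tilde\ell^j,
$$
$$
\mathcal X_i=\mathcal G(z^i;\tilde\ell^i,\tilde\eta^i),\qquad \mathcal Y_i=\mathcal G(\tilde z^i;\ell^i,\eta^i).
$$
By (A.7),
$$
\mathcal X_i+\mathcal Y_i=\mathcal G(\tilde z^i;\tilde\ell^i,\tilde\eta^i)+\langle\tilde z^i-z^i,\tilde f^i-f^i\rangle.\tag{B.8}
$$
By (A.3), (A.11), and (A.6),
$$
\langle\tilde z^i-z^i,\tilde\ell^j-\ell^j\rangle\le\langle1,I(\tilde z^i|z^i)\rangle+\langle z^i,\Phi(\tilde\ell^j-\ell^j)\rangle\le C_0\mathcal Y_i+e^{2R}\mathcal X_j .
$$
Therefore
$$
\mathcal X_i+(1-q)\mathcal Y_i\le\mathcal G(\tilde z^i;\tilde\ell^i,\tilde\eta^i)+\langle\tilde z^i-z^i,b^i\rangle+e^{2R}\sum_jG_{ij}\mathcal X_j.\tag{B.9}
$$

For a profile we have $b^i=0$. If $\varepsilon_i$ is the gain of household $i$, taking the infimum over $\tilde z^i$ and using Lemma A.2 gives
$$
\mathcal X_i\le2\varepsilon_i+e^{2R}\sum_jG_{ij}\mathcal X_j.\tag{B.10}
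$$
All $\mathcal X_i$ are finite, so $\max_i\mathcal X_i\le2\varepsilon/(1-q)$. Lemma A.1 gives part 3, and $\varepsilon=0$ gives uniqueness. ∎

### B.2 Proof of Theorem 2

Put $\ell^{*i}=\log c^{*i}$ and $\eta^{*i}=\log(h^{*i}/h_{i,0-})$. The adjoint of $z^{*i}=\lambda_ie^{\delta t}\xi^ic^{*i}$ is unchanged when independent noises are added to the filtration. The budget inequality shows that $\ell^{*i}$ maximizes $\langle z^{*i},\cdot\rangle$ over financeable plans. Hence $\ell^{*i}=\ell_i[z^{*i}]$ and $\mathcal G(z^{*i};\ell^{*i},\eta^{*i})=0$.

Given $B$, the processes $\ell^{*j}$ are independent. Each is the sum of $\kappa_pW^j$, a bounded process, and a process determined by $B$. Thus $e=N^{-1}\sum_j\ell^{*j}-\log Y$ satisfies $c/N\le\|e\|^2\le C/N$.

Insert the starred objects into (B.9). Then $b^i=-\theta_ie+O(1/N)$ in $L^2$. Both indices are bounded, so (A.11) gives $\|z^{*i}-z^i\|^2\le C\mathcal Y_i$. It follows that
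$$
\max_i(\mathcal X_i+\mathcal Y_i)\le C/N.\tag{B.11}
$$
By Lemma A.1, $\|\ell^i-\ell^{*i}\|^2\le C(\mathcal X_i+\mathcal Y_i)$. This proves both upper bounds.

For the lower bound, note that $\tilde f^i-f^i=\theta_i\log(Y/Y^N)+O(1/N)$ in $L^2$. Identity (B.8) then gives $\|\ell^i-\ell^{*i}\|\le C\|\log(Y^N/Y)\|+C/N$. Hence
$$
cN^{-1/2}\le\|e\|\le\|\log(Y^N/Y)\|+\max_i\|\ell^i-\ell^{*i}\|\le C\|\log(Y^N/Y)\|+C/N .\qquad∎
$$

## Appendix C. Approximate Equilibria

### C.1 Proof of Theorem 3

We apply Appendix B conditionally on initial wealth and then take expectations. Stars denote the stationary mean field objects.

*Lower bound.* Let $(\tilde\ell,\tilde\eta)$ be a decentralized $\varepsilon$ equilibrium, and put $\varepsilon'=\varepsilon+1/N$. Inequalities (B.9) and (B.10) can be averaged over initial wealth. They give (B.11) and $\mathcal G(z^i;\tilde\ell^i,\tilde\eta^i)\le C\varepsilon$ in expectation.

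Use (B.8) with $\tilde z^i=z^{*i}$. For bounded $y$ we have $|yx|\le C(y^2+\Phi(x))$, so its last term is at most $C\varepsilon'$ in absolute value. Therefore
$$
\mathcal D(z^{*i},\tilde\ell^i)+\mathcal S(z^{*i},\tilde\eta^i)\le C\varepsilon'.\tag{C.1}
$$

All integrals in the rest of this argument are over $(0,1]$. Put
$$
H^i=\min(\Gamma^{*i}-1,L-\Gamma^{*i}),\qquad \lambda^i=\tilde\ell^i-\mathbb E\tilde\ell^i,\qquad \hat\eta^i=\mathbb E[\tilde\eta^i\mid X_i,W^i].
$$
By (C.1), $\mathbb E\int H^i\,d|\tilde\eta^i|\le C\varepsilon'$, and Jensen's inequality gives the same bound for $\hat\eta^i$. The difference
$$
\tilde\eta^1-\hat\eta^1=-\frac{\theta}{N-\theta}\sum_{j\ge2}\lambda^j
$$
is independent of $H^1$, whose mean is a positive constant. Hence
$$
N^{-1}\,\mathbb E\int d\Big|\sum_{j\ge2}\lambda^j\Big|\le C\varepsilon'.
$$

Let $S^j=\mathbf 1\{H^j\le a\}$ for $a\ge0$. By Appendix A.5, $H^j$ is at least a constant times the squared distance of the index from the endpoints of its band. The stationary density is bounded, so $\mathbb ES^j_t\le C\sqrt a$.

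Let $\dot\lambda^j$ be the density of $d\lambda^j$ with respect to $m=\sum_kd|\lambda^k|$. The $\lambda^j$ are independent and centered. Symmetrization and the inequalities of Khintchine and Cauchy–Schwarz give
$$
\mathbb E\int d\Big|\sum_{j\ge2}\lambda^j\Big|\ge c\,\mathbb E\int\Big(\sum_{j\ge2}(\dot\lambda^j)^2\Big)^{1/2}dm\ge c\sum_{j\ge2}\mathbb E\int\frac{S^j\,d|\lambda^j|}{(1+\sum_{k\ne j}S^k)^{1/2}} .
$$
By independence and Jensen's inequality,
$$
C\varepsilon'\ge(1+CN\sqrt a)^{-1/2}\min_j\mathbb E\int S^j\,d|\lambda^j|.\tag{C.2}
$$

For the mean field spending plans take $a=0$. The integral is then the total regulator, whose mean is positive. Hence $\varepsilon'\ge c$, which proves the last claim of the theorem.

In general we may assume that $\varepsilon'$ is small. By (C.1) and Lemma A.1, $\mathbb E\int|\tilde\ell^j-\ell^{*j}|\,dt\le C\sqrt{\varepsilon'}$. Put $V_j=\mathbb E\int d|\hat\eta^j|$. Since $\lambda^j=\hat\eta^j-\mathbb E\hat\eta^j$ and the increments of $\ell^{*j}$ are random,
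$$
2V_j\ge\iint\mathbb E|\lambda^j_t-\lambda^j_s|\,ds\,dt\ge c-C\sqrt{\varepsilon'} .
$$
Moreover
$$
\mathbb E\int S^j\,d|\lambda^j|\ge V_j-\frac1a\,\mathbb E\int H^j\,d|\hat\eta^j|-\int\mathbb ES^j\,d|\mathbb E\hat\eta^j|\ge(1-C\sqrt a)V_j-\frac{C\varepsilon'}a .
$$
Take $a$ to be a large fixed multiple of $\varepsilon'$. The right side is then at least a positive constant, and (C.2) gives $\varepsilon'\ge c(N\sqrt{\varepsilon'})^{-1/2}$. Hence $\varepsilon\ge cN^{-2/5}$ for large $N$.

*Upper bound.* Write $\eta$ for $\eta^{*i}$, extended by zero before time zero. For small $\Delta>0$ put
$$
\bar\eta^i_t=\frac1\Delta\int_{t-\Delta}^t\eta_s\,ds,\qquad \tilde\ell^i_t=\theta g^*t+\bar\eta^i_t-k\Delta .
$$
Let $l$ be the total regulator over an interval of length $\Delta$. From any starting point $\mathbb El\le C\sqrt\Delta$, and the Markov property gives $\mathbb El^n\le n!(C\sqrt\Delta)^n$. In stationarity $\mathbb El\le C\Delta$, so the same argument gives $\mathbb El^2\le C\Delta^{3/2}$.

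Uniformly in initial wealth, it follows that $\langle1,\Phi(\bar\eta^i-\eta)\rangle\le C\Delta$. Fubini's theorem gives $\langle1,|\bar\eta^i-\eta|\rangle\le C\Delta$. For a large fixed $k$, the plan therefore meets the budget inequality and is financeable, and $\mathcal D(z^{*i},\tilde\ell^i)\le C\Delta$.

The drift of $\Gamma^{*i}$ is bounded. Delaying a revision by at most $\Delta$ thus changes its expected weight in (A.2) by at most $C\Delta$, so $\mathcal S(z^{*i},\bar\eta^i)\le C\Delta$. In the game,
$$
p_i\tilde\eta^i_t=\bar\eta^i_t-(1-\theta)k\Delta+\theta\Big((1-\theta)g^*t-\frac1N\sum_j\bar\eta^j_t\Big).
$$
The derivative of the last bracket has variance at most $C\Delta^{-1/2}/N$. Its mean is bounded and vanishes for $t\ge\Delta$, because $\mathbb E\eta_t=(1-\theta)g^*t$. Since $\mathcal S$ is sublinear in its second argument, Lemma A.2 bounds the gain by
$$
C\big(\Delta+\Delta^{-1/4}N^{-1/2}\big).
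$$
Take $\Delta=N^{-2/5}$. ∎

### C.2 Proof of Theorem 4

*Step 1: moment bounds.* In a bounded equilibrium, $c^*$ and $h^*$ lie between constant multiples of geometric Brownian motions. Since the cost of $c^*$ is finite, $c^*/X^*$ is bounded. Moreover $\omega_t=e^{-\delta t}(h^*_t)^{1-\gamma}$ is comparable to $\xi_tc^*_t$, and for some $p_0>1$ and $c_0>0$,
$$
\Big\|\sup_{[k,k+1]}\omega\Big\|_{L^{p_0}(\mathbb P)}\le Ce^{-c_0k}.\tag{C.3}
$$

Let $\eta=\log h^*$. At any finite stopping time $\varsigma$, the support conditions and the calculation behind (A.2) give, after localization,
$$
\frac{L-1}2\,\mathbb E_\varsigma\int_{(\varsigma,\infty)}e^{-\delta(t-\varsigma)}d|\eta|\le C\,\mathbb E_\varsigma\int_\varsigma^\infty e^{-\delta(t-\varsigma)}\sup_{s\in[\varsigma,t]}|\eta_s-\eta_\varsigma|\,dt\le C .
$$
The jumps of $\eta$ are bounded. By the energy inequalities, its variation on $[0,t]$ has $L^p(\mathbb P)$ norm at most $C_p(1+t)$.

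We have $e=N^{-1}\sum_j(\eta^j-\mathbb E[\eta^j\mid B])$. Put $\hat e_t=\sup_{s\le t}|e_s|$, condition on $B$, and symmetrize. For nonnegative nondecreasing paths $y^j$, the Rademacher sum $\sum_j\pm y^j_s$ has sub-Gaussian increments with variance proxy $T(s)-T(s')$, where $T=\sum_j(y^j)^2$. Dudley's bound (Ledoux and Talagrand 1991, Chapter 11) bounds the $L^p$ norm of its supremum on $[0,t]$ by $C_pT(t)^{1/2}$. Applied to the Jordan components, this gives the first estimate in
$$
\|\hat e_t\|_{L^p(\mathbb P)}\le C_p(1+t)N^{-1/2},\qquad \mathbb E\exp(p\hat e_t)\le C_p\exp(Cp^2t/N).\tag{C.4}
$$
The second holds because $e-N^{-1}\sum_j\kappa_{p,j}W^j/\gamma_j$ is bounded.

*Step 2: financing and utility.* Let $\bar a=N^{-1}\sum_ja^j$. Before $\tau$ it solves a scalar equation with $\dot{\bar a}\,(\bar a+e)\le0$. Thus (6) has a solution, $|\bar a_t|\le\min(\hat e_t,\epsilon_0)$, and $|\dot a^i_t|\le C\min(\hat e_t,\epsilon_0)$. By (6), the positive wealth $\exp(a^i)X^{*i}$, invested in the mean field proportions, finances $\tilde c^i$.

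Let $\tilde Y$ be the realized benchmark and $\psi=\log(\tilde Y/Y)$. Then $\psi=\phi$ before $\tau$ and $\psi=e+\bar a$ afterwards, so $|\psi|\le C\hat e$. The process $b=\log(\tilde h^i/h^{*i})$ equals $a^i$ before $\tau$ and $a^i-\theta_i\psi$ afterwards. Since $\mathbf 1_{\tau\le t}\le\hat e_t/\epsilon_0$,
$$
\sup_{[0,t]}|b|\le C\epsilon_0(1+t)+\hat e_t,\qquad \int_{[0,t]}d|b|\le C(\epsilon_0)\,\hat e_t\Big(1+t+\int_{[0,t]}d|e|\Big).
$$

The discounted variation of $u(\tilde h^i)-u(h^{*i})$ on $[k,k+1]$ is at most
$$
C\sup_{[k,k+1]}\omega\cdot\exp\Big(C\sup_{[0,k+1]}|b|\Big)\Big(1+\int_{[0,k+1]}d|\eta^i|\Big)\int_{[0,k+1]}d|b| .
$$
Take $\epsilon_0$ small and then $N$ large. By Hölder's inequality, (C.3), and (C.4), these bounds have total expectation at most $CN^{-1/2}$. Hence $\tilde h^i$ is admissible and $|U_i(\tilde h^i)-U_i(h^{*i})|\le CN^{-1/2}$.

*Step 3: deviations.* Let $c'$ be a financeable deviation with admissible relative consumption $h'$. As in Theorem 6 of Jeon (2026), Hölder's inequality gives
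$$
\mathbb E\int_0^\infty\xi^i\tilde Y^{\theta_i}h'\,dt=\mathbb E\int_0^\infty\xi^i(\tilde c^i)^{\theta_i/N}(c')^{1-\theta_i/N}dt\le X_i .
$$
Since $z^{*i}$ supports $h^{*i}$, identity (A.2) gives $U_i(h')-U_i(h^{*i})\le\langle z^{*i},u(h')-u(h^{*i})\rangle$. Combine this with the last display and the binding mean field budget:
$$
U_i(h')-U_i(h^{*i})\le\delta\lambda_i\,\mathbb E\int_0^\infty\xi^ic^{*i}\sup_{y>0}\big\{u(y)-u(1)-e^{\theta_i\psi}y+1\big\}\,dt .
$$
The supremum is at most $C|\psi|e^{C|\psi|}$. By (C.3) and (C.4), the right side is at most $CN^{-1/2}$. Step 2 completes the proof. ∎

## References

Bank P, Riedel F (2001) Optimal consumption choice with intertemporal substitution. *Ann. Appl. Probab.* 11:750–788.

Bo L, Wang S, Yu X (2024) A mean field game approach to equilibrium consumption under external habit formation. *Stochastic Process. Appl.* 178.

Campi L, De Angelis T, Ghio M, Livieri G (2022) Mean-field games of finite-fuel capacity expansion with singular controls. *Ann. Appl. Probab.* 32:3674–3717.

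Chau HN, Cosso A, Fontana C, Mostovyi O (2017) Optimal investment with intermediate consumption under no unbounded profit with bounded risk. *J. Appl. Probab.* 54:710–719.

Choi KJ, Jeon J (2026) Consumption inertia, peer comparisons, and downside risk. arXiv:2610.16019, November version.

Choi KJ, Jeon J, Koo HK (2022) Intertemporal preference with loss aversion: Consumption and risk-attitude. *J. Econom. Theory* 200:105380.

Dafermos CM (1979) The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* 70:167–179.

Delarue F (2002) On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.* 99:209–286.

Dellacherie C, Meyer PA (1982) *Probabilities and Potential B*. North-Holland.

Dianetti J, Ferrari G (2020) Nonzero-sum submodular monotone-follower games: Existence and approximation of Nash equilibria. *SIAM J. Control Optim.* 58:1257–1288.

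Duesenberry JS (1949) *Income, Saving, and the Theory of Consumer Behavior*. Harvard University Press.

Espinosa GE, Touzi N (2015) Optimal investment under relative performance concerns. *Math. Finance* 25:221–257.

Fan K (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39:42–47.

Frei C, dos Reis G (2011) A financial market with interacting investors: Does an equilibrium exist? *Math. Financ. Econ.* 4:161–182.

Fursikov AV, Imanuvilov OY (1996) *Controllability of Evolution Equations*. Seoul National University.

Goll T, Kallsen J (2003) A complete explicit solution to the log-optimal portfolio problem. *Ann. Appl. Probab.* 13:774–799.

Guo X, Xu R (2019) Stochastic games for fuel follower problem: N versus mean field game. *SIAM J. Control Optim.* 57:659–692.

Hartman P, Stampacchia G (1966) On some non-linear elliptic differential-functional equations. *Acta Math.* 115:271–310.

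Huang M, Malhamé RP, Caines PE (2006) Large population stochastic dynamic games: Closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6:221–252.

Jeon J (2026) A mean field model of consumption inertia and keeping up with the Joneses. arXiv:2610.16019, October version.

Kardaras C (2010) Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.* 20:1697–1728.

Komlós J (1967) A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18:217–229.

Lacker D, Soret A (2020) Many-player games of optimal consumption and investment under relative performance criteria. *Math. Financ. Econ.* 14:263–281.

Lacker D, Zariphopoulou T (2019) Mean field and n-agent games for optimal investment under relative performance criteria. *Math. Finance* 29:1003–1038.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces*. Springer.

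Liang Z, Zhang K (2024) A mean field game approach to relative investment-consumption games with habit formation. arXiv:2401.15659.
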